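# The Number of Games Needed to Test Inheritance of Convexity for the $\tilde{\mathcal P}_{\min}$-Restricted Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\tilde{\mathcal P}_{\min}$-restricted game on a weighted graph is obtained by deleting the lightest edges in each connected component of a coalition. Skoda proved that a weighted graph preserves the convexity of all games as soon as it preserves the convexity of the unanimity games. We determine how far this reduction can be improved. A test family is a family of convex games on $n\ge5$ players, chosen independently of the graph, which can replace the unanimity games in this statement. We prove that a smallest test family has
$$\log_2\log_2 n+\tfrac12\log_2\log_2\log_2 n+O(1)$$
members. The lower bound already holds for connected graphs with one cycle and three edge-weights. By contrast, exactly three games are needed for cycle-free graphs, and one game suffices for the Myerson restricted game.

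## 1 Introduction

Let $N$ be a set of $n$ players. A game $(N,v)$ is given by a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. If a correspondence $\mathcal P$ assigns a partition $\mathcal P(A)$ to each coalition $A\subseteq N$, the $\mathcal P$-restricted game gives $A$ the worth
$$\sum_{F\in\mathcal P(A)}v(F).$$
In the model of Myerson (1977), the players are the vertices of a graph and a coalition is split into its connected components. For a weighted graph, Grabisch and Skoda (2012) defined the correspondence $\mathcal P_{\min}$, which first removes the minimum weight edges of the coalition. Skoda (2020) introduced the variant $\tilde{\mathcal P}_{\min}$, in which this removal takes place separately in each connected component of the coalition. We write $(N,\hat v)$ for the $\tilde{\mathcal P}_{\min}$-restricted game.

A graph satisfies *inheritance of convexity* if every convex game has a convex restricted game. Several results show that only a few convex games have to be examined. For an arbitrary correspondence, Skoda (2017a) reduced the question to the unanimity games $u_S$ and the games $v_S(A)=\max(|A\cap S|-1,0)$. For Myerson's correspondence and for $\mathcal P_{\min}$, the unanimity games are enough (Skoda, 2017a,b). Skoda (2020) characterized inheritance of convexity for $\tilde{\mathcal P}_{\min}$ by eight conditions on the weighted graph, five of which come from Skoda (2019), and deduced that the unanimity games are again enough.

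We ask how many games are really needed. A family $\mathcal T$ of convex games on $N$ is a *test family* for a class of weighted graphs on $N$ if every graph of the class for which all the games $\hat v$, $v\in\mathcal T$, are convex satisfies inheritance of convexity. When no class is named, we mean the class of all weighted graphs on $N$. Let $\tau(n)$ be the minimum size of a test family. The result of Skoda (2020) gives $\tau(n)<2^n$, and we know of no earlier lower bound. For Myerson's correspondence the single game $v_N$ is enough (see Section 2), so one might expect $\tau(n)$ to be bounded.

We prove that it is unbounded, and we find it up to an additive constant:
$$\tau(n)=\log_2\log_2 n+\tfrac12\log_2\log_2\log_2 n+O(1).$$
The lower bound comes from a connected graph with one cycle and three edge-weights, on which the convexity of $\hat v$ reduces to a single inequality. Applied to all labellings of this graph, the inequality turns a test family into a 3-suitable family of linear orders in the sense of Dushnik (1950). For the upper bound, we show that a failure of inheritance which escapes the game $v_N$ can be detected on at most five players. We then detect all these failures with only a constant number of games beyond the lower bound. Neither argument uses the eight conditions.

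We also settle the question within the two classes of games used in earlier work. A smallest test family of unanimity games has exactly $\binom n2$ members, and a smallest test family of games $u_S$ and $v_S$ has $\Theta(\log n)$ members. No family of symmetric games is a test family. Finally, the cycle in our example cannot be dispensed with, since a smallest test family for cycle-free graphs has exactly three members. All these statements are for $n\ge5$.

Section 2 contains definitions, the results we quote, and a lemma on pairs of coalitions. Section 3 proves the lower bound. Section 4 gives sufficient conditions for a family to be a test family. Section 5 constructs a small family satisfying them and treats the special classes. Section 6 lists some remaining questions.

## 2 Preliminary definitions and results

We assume $n\ge5$, and logarithms are in base 2. We write $A+i$ and $A-i$ for $A\cup\{i\}$ and $A\setminus\{i\}$, and we abbreviate $\{x,y\}$ to $xy$, $\{a,x,y\}$ to $axy$, and so on. Set
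$$\Delta v(A,B)=v(A\cup B)+v(A\cap B)-v(A)-v(B).$$
The game $v$ is *convex* if $\Delta v(A,B)\ge0$ for all $A,B\subseteq N$. It is well known that it suffices to check $\Delta v(W-i,W-j)\ge 0$ for all $W\subseteq N$ and all distinct $i,j\in W$.

Adding an additive game to $v$ adds the same game to $\hat v$ and does not affect convexity. We therefore assume that all games are zero-normalized, that is, they vanish on singletons. Convex games are then superadditive, nonnegative and monotone. For $|S|\ge2$, the unanimity game $u_S$ takes the value 1 on the supersets of $S$ and 0 elsewhere. The games $u_S$ and $v_S$ are convex. We set $r=v_N$, so that $r(A)=|A|-1$ for $A\neq\emptyset$.

Let $G=(N,E,w)$ be a weighted simple graph. Paths have no repeated vertices. We denote by $G_A$ the subgraph induced by $A$, and by $\sigma(A)$ its minimum edge-weight. An edge of $G_A$ *survives in $A$* if its weight exceeds $\sigma(K)$, where $K$ is the component of $G_A$ containing it. The blocks of $\tilde{\mathcal P}_{\min}(A)$ are the components of the graph on $A$ formed by the surviving edges. From now on we write $\mathcal P$ for $\tilde{\mathcal P}_{\min}$, and $\mathcal P(\emptyset)$ has no block. Two players are *together in $A$* if they belong to the same block of $\mathcal P(A)$.

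An edge surviving in $A$ survives in every superset of $A$. Hence players who are together in $A$ are together in every superset of $A$. Since $\hat r(A)=|A|-|\mathcal P(A)|$, we have
$$\Delta\hat r(A,B)=|\mathcal P(A)|+|\mathcal P(B)|-|\mathcal P(A\cup B)|-|\mathcal P(A\cap B)|.\tag{1}$$

The same formula holds for Myerson's correspondence, and it shows that $r$ alone is enough in that setting. Indeed, if inheritance fails there, some cycle contains two non-adjacent vertices (van den Nouweland and Borm, 1991). For the vertex sets $A$ and $B$ of the two arcs between them, the right side of (1) equals $-1$.

We use two of the eight conditions of Skoda (2020).

> **Star Condition.** *Among any three edges with a common vertex, the two largest weights are equal.*

> **Path Condition.** *If $w_1,\dots,w_m$ are the successive weights of a path, then $w_j\le\max(w_i,w_k)$ whenever $i<j<k$.*

They have the following immediate consequences.

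- **(S)** If two edges $e,f$ at a vertex satisfy $w(e)<w(f)$, then all edges at this vertex other than $e$ have weight $w(f)$.
- **(P)** If a path starts with weights $w_1<w_2$, then its weights are nondecreasing.

The next result is needed only for Proposition 12.

**Theorem 1** (Skoda, 2020). *A cycle-free weighted graph satisfies inheritance of convexity for $\tilde{\mathcal P}_{\min}$ if and only if it satisfies the Star and Path conditions.*

A family of linear orders on a finite set is *$k$-suitable* if, for every subset $Y$ with $|Y|\le k$, each element of $Y$ is the greatest element of $Y$ in at least one of the orders. Let $s_k(m)$ be the minimum size of such a family on $m$ elements. For $m\ge4$, set
$$\varphi(m)=\log\log m+\tfrac12\log\log\log m .$$

**Theorem 2.** *We have $s_3(m)=\varphi(m)+O(1)$ and $s_4(m)=O(\log\log m)$.*

Both upper bounds are in Spencer (1972). The number $s_3(m)$ is the order dimension of the poset of one- and two-element subsets of an $m$-set. Its two-sided estimate follows from Hoşten and Morris (1999) and Kleitman and Markowsky (1975), and is stated by Biró et al. (2016).

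Let $i,j$ be distinct players of a coalition $W$. We call $(W,i,j)$ a *conflict* if some players $x,y\in W-i-j$ are together in $W-i$ and in $W-j$, but not in $W-i-j$. We say that $x,y$ *witness* the conflict.

To any triple $(W,i,j)$ we attach a bipartite multigraph $\Gamma$. Its nodes are the blocks of $\mathcal P(W-i)$ on one side and those of $\mathcal P(W-j)$ on the other. Each block of $\mathcal P(W-i-j)$ is a *link* joining the two nodes which contain it. The intersection of two nodes on opposite sides is the union of the links joining them. Thus $(W,i,j)$ is a conflict exactly when $\Gamma$ has parallel links.

The *support* of a component of $\Gamma$ is the union of its nodes. The supports partition $W$, and each lies in a block of $\mathcal P(W)$. Let $\kappa$ be the number of components of $\Gamma$, and let $\beta=\#\text{links}-\#\text{nodes}+\kappa$ be its cyclomatic number. Then (1) becomes
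$$\Delta\hat r(W-i,W-j)=\kappa-\beta-|\mathcal P(W)|.\tag{2}$$

The cycles of $\Gamma$ play the role of the cyclic intersecting sequences of Skoda (2017a). The following lemma is a local form of the reduction to unanimity games in Skoda (2020). We give a direct proof.

**Lemma 3.** *If $(W,i,j)$ is not a conflict, then $\Delta\hat v(W-i,W-j)\ge0$ for every convex game $v$. If it is a conflict witnessed by $x,y$, then $\Delta\hat u_{xy}(W-i,W-j)=-1$.*

*Proof.* The second claim follows from the definitions. For the first, assume that $\Gamma$ has no parallel links. We show that it is a forest.

Suppose that $\Gamma$ has a cycle, necessarily with at least two nodes on each side. A block of $\mathcal P(W-i)$ in a component of $G_{W-i}$ avoiding $j$ is also a block of $\mathcal P(W-i-j)$, so it carries a single link. Hence the nodes of the cycle on the first side lie in the component $K$ of $G_{W-i}$ containing $j$. Those on the second side likewise lie in the component $K'$ of $G_{W-j}$ containing $i$.

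By symmetry, assume $\sigma(K)\le\sigma(K')$. Some node $F'$ of the cycle on the second side avoids $i$. It meets $K$ and is connected by edges heavier than $\sigma(K)$, so it lies in a single block of $\mathcal P(W-i)$. This is impossible, since $F'$ meets both of its neighbours on the cycle.

Now list the nodes $F_1,\dots,F_m$ of a component of $\Gamma$ so that each $F_k$ with $k\ge2$ is joined to the preceding nodes by exactly one link $C_k$. Then $F_k\cap(F_1\cup\dots\cup F_{k-1})=C_k$, and convexity gives
$$v(F_1\cup\dots\cup F_m)\ge\sum_{k=1}^m v(F_k)-\sum_{k=2}^m v(C_k).$$
Add these inequalities over the components. By superadditivity, the left sides add up to at most $\hat v(W)$. The right sides add up to $\hat v(W-i)+\hat v(W-j)-\hat v(W-i-j)$. ∎

## 3 A necessary condition on test families

For distinct players $a,b,x,y$, let $G(a,b,x,y)$ be the graph on $N$ with the following edges and weights:
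$$w(ab)=1,\qquad w(ax)=w(by)=2,\qquad w(xy)=3,\qquad w(az)=2\quad(z\in N\setminus abxy).$$
It consists of a cycle of length four and of leaves attached to $a$.

**Proposition 4.** *Let $v$ be a convex game. On $G(a,b,x,y)$, the game $\hat v$ is convex if and only if $v(abxy)\ge2v(xy)$.*

*Proof.* Let $T$ be the spanning tree obtained by deleting $ab$. If $A$ contains $a$ and $b$, then $G_A$ is connected and all its edges except $ab$ survive. Otherwise only $xy$ can survive, and it does so exactly when $A$ contains $x$, $y$ and one of $a,b$.

Consequently, $x$ and $y$ are together in $A$ if and only if $A$ contains $xy$ and meets $ab$. Any other pair of players is together in $A$ if and only if $A$ contains $a$, $b$ and the path of $T$ joining the pair. This last property is preserved by intersection. So the conflicts are exactly the triples $(W,i,j)$ with $ij=ab$ and $W\supseteq abxy$.

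Such a coalition $W$ is connected in $T$, and therefore
$$\Delta\hat v(W-a,W-b)=v(W)-2v(xy).$$
As $v$ is monotone, this is smallest for $W=abxy$. Lemma 3 completes the proof. ∎

**Corollary 5.** *Let $\mathcal T$ be a test family for a class containing all the graphs $G(a,b,x,y)$. For all distinct $a,b,x,y$, some $v\in\mathcal T$ satisfies*
$$v(abxy)<2v(xy),\tag{3}$$
*and therefore*
$$v(xy)>\max\big(v(xa),v(xb)\big).\tag{4}$$
*Moreover, $|\mathcal T|\ge s_3(n-1)$.*

*Proof.* Proposition 4 applied to $u_{xy}$ shows that inheritance fails on $G(a,b,x,y)$. Some $v\in\mathcal T$ must detect this, which gives (3). By convexity and monotonicity,
$$v(xy)+v(xa)\le v(axy)\le v(abxy)<2v(xy),$$
and the same holds with $b$ in place of $a$. This proves (4).

Fix $x$. For each $v\in\mathcal T$, order the players $z\in N-x$ by increasing value of $v(xz)$, breaking ties arbitrarily. By (4), these orders form a 3-suitable family on $N-x$. ∎

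A symmetric game, whose values depend only on the size of the coalition, never satisfies (4). Thus $G(a,b,x,y)$ preserves the convexity of every symmetric convex game, although it does not satisfy inheritance of convexity.

Every induced subgraph of $G(a,b,x,y)$ has at most one component containing an edge. Hence $\mathcal P_{\min}$ and $\tilde{\mathcal P}_{\min}$ coincide on this graph, and the results of this section also hold for $\mathcal P_{\min}$.

## 4 Sufficient conditions on test families

We consider two conditions on a family $\mathcal T$ of convex games. The first one extends (3).

> **Doubling Condition.** *For every coalition $X$ with $|X|\in\{2,3\}$ and all distinct $a,b\notin X$, some $v\in\mathcal T$ satisfies $v(X+a+b)<2v(X)$.*

> **Five-Player Condition.** *For all distinct players $c,i,j,x,y$, some $v\in\mathcal T$ satisfies $v(cijxy)<v(ixy)+v(jxy)$.*

**Theorem 6.** *A family of convex games which contains $r$ and satisfies the Doubling and Five-Player conditions is a test family.*

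The proof begins with a description of the graphs violating the Star or the Path condition.

**Lemma 7.** *Suppose that $G$ violates the Star or the Path condition. Then there is a connected coalition $X$ with $|X|\ge2$ such that all edges of $G_X$ have the same weight $M$, and two distinct players $a,b\notin X$ are each joined to $X$ by an edge lighter than $M$.*

*Proof.* If the Star condition fails, there are three edges with $w(xa)\le w(xb)<w(xy)$, and we take $X=xy$.

Assume that the Star condition holds and the Path condition fails. Some path then has maximum weight greater than the weights of both its end edges. Take a maximal run of consecutive edges of maximum weight, together with the two neighbouring edges. This is a path $a,x_1,\dots,x_k,b$ with $k\ge2$, whose inner edges have a common weight $M$ and whose end edges are lighter. Choose a path of this kind with $k$ minimum, and set $X=\{x_1,\dots,x_k\}$.

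By (S), the edges of $G_X$ at $x_1$ and at $x_k$ have weight $M$. An edge $x_px_q$ with $1<p<q<k$ has weight at most $M$, by the Star condition at $x_p$. If it were lighter, the path $a,x_1,\dots,x_p,x_q$ would contradict the choice of $k$. ∎

*Proof of Theorem 6.* Let $\mathcal T$ be such a family, and let $G$ be a graph for which $\hat v$ is convex for all $v\in\mathcal T$.

The graph $G$ satisfies the Star and Path conditions. Otherwise, take $X,a,b$ as in Lemma 7. No edge survives in $X$, whereas all edges of $G_X$ survive in $X+a$ and in $X+b$. Hence
$$\Delta\hat v(X+a,X+b)\le v(X+a+b)-2v(X).$$
If $|X|\le3$, the Doubling condition makes the right side negative for some $v\in\mathcal T$. If $|X|\ge4$, it equals $3-|X|<0$ for $v=r$.

The Five-Player condition gives a further property.

- **(F)** There are no coalitions $A,B$ and distinct players $c,i,j,x,y$ such that $A\cup B=cijxy$, no edge survives in $A\cap B$, the set $ixy$ lies in a block of $\mathcal P(A)$, and $jxy$ lies in a block of $\mathcal P(B)$.

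Indeed, we would have $\Delta\hat v(A,B)\le v(cijxy)-v(ixy)-v(jxy)$ for all $v\in\mathcal T$.

By Lemma 3, it suffices to prove that $G$ has no conflict. Suppose that $(W,i,j)$ is a conflict with $|W|$ minimum, witnessed by $x,y$. Let $F\in\mathcal P(W-i)$ and $F'\in\mathcal P(W-j)$ be the blocks containing $x$ and $y$. The coalition $Z=F\cup F'$ is connected. Set $\nu=\sigma(Z)$.

**Step 1: $W$ has at most one player outside $Z$.** Call an edge $cp$ with $c\in W\setminus Z$ and $p\in Z$ an *entry* if it is lighter than some other edge at $p$. Every edge of $G_Z$ is the last edge of a path of $G_Z$ starting at $p$. So (S) and (P) give the following property.

- **(E)** If $cp$ is an entry, then the weights are nondecreasing along every path of $G_Z$ starting at $p$, all edges of $G_Z$ at $p$ have weight $\nu$, and $w(cp)<\nu$.

All entries have the same end outside $Z$. Indeed, suppose that $cp$ and $c'p'$ are entries with $c\ne c'$. Then $p\ne p'$ by (S). A path $c,p,\dots,p',c'$ through $Z$ starts with a strict increase and ends with a strict decrease, contrary to (P). Let $W'$ consist of $Z$ and, if there is an entry, of this common end.

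We claim that $F$ lies in a block of $\mathcal P(W'-i)$. Let $K$ be the component of $G_{W-i}$ containing $F$. The block $F$ is connected by edges heavier than $\sigma(K)$. If $F=K$, then $G_F$ contains an edge of weight $\sigma(K)$. Otherwise there is an edge $cp$ of weight $\sigma(K)$ with $p\in F$ and $c\in K\setminus F$. Either $c\in Z$ or $cp$ is an entry, so $c\in W'-i$. In both cases the component of $G_{W'-i}$ containing $F$ has an edge of weight $\sigma(K)$, which proves the claim.

Similarly, $F'$ lies in a block of $\mathcal P(W'-j)$. But $x$ and $y$ are not together in $W'-i-j$. It follows that $i,j\in W'$ and that $(W',i,j)$ is a conflict. By minimality, $W=W'$.

**Step 2: the lightest edge of $G_W$.** Consider the multigraph $\Gamma$ of $(W,i,j)$. As $Z$ lies in one support, Step 1 gives $\kappa\le2$. As $\Gamma$ has parallel links, $\beta\ge1$. By (2) and the convexity of $\hat r$, we obtain
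$$\kappa=2,\qquad\beta=1,\qquad\mathcal P(W)=\{W\}.\tag{5}$$
Thus $W=Z+c$, where $c$ is the outer end of an entry and $\{c\}$ is a support. In particular,
$$\text{no edge at }c\text{ survives in }W-i\text{ or in }W-j.\tag{6}$$

By (E), all minimum weight edges of $G_W$ are incident to $c$. By (5), some edge at $c$ survives in $W$. Hence, by (S), $G_W$ has a unique minimum weight edge $cb$, and $c$ has at least one other neighbour in $W$. The edge $cb$ is an entry.

If $d\ne b$ is a neighbour of $c$ in $W$, the edge $cd$ survives in $bcd$. So (6) gives
$$\{i,j\}\subseteq\{b,c,d\}\quad\text{for every neighbour }d\ne b\text{ of }c\text{ in }W.\tag{7}$$
We obtain a contradiction in each of two cases.

**Case 1: $c\notin\{i,j\}$.** By (7), the neighbours of $c$ in $W$ are exactly $i$ and $j$, and we may assume $b=j$. As $i,j\in Z$, we have $j\in F$ and $i\in F'$. Some edge at $i$ survives in $W-j$, while $ci$ does not. So $ci$ is also an entry.

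In $G_{W-i}$, the vertex $c$ is a leaf attached to $j$ by an edge lighter than $\nu$. Hence $F$ is the component of $G_{Z-i}$ containing $j$. Likewise, $F'$ is the component of $G_{Z-j}$ containing $i$. Therefore $U=F\cap F'$ is the union of the components of $G_{Z-i-j}$ adjacent to both $i$ and $j$. We have $|U|\ge2$. As $\beta=1$, the set $U$ contains at most two blocks of $\mathcal P(W-i-j)$.

Consider a path from $i$ to $j$ in $G_Z$. By (E) applied at both ends, all its edges have weight $\nu$. By the Star condition, its inner vertices have no heavier edges. Since $c$ is isolated in $G_{W-i-j}$, each inner vertex is a singleton block of $\mathcal P(W-i-j)$ contained in $U$. So the path has at most two inner vertices.

We now choose distinct $x',y'\in U$ such that $ix'y'$ and $jx'y'$ are both connected. If some path from $i$ to $j$ in $G_Z$ has two inner vertices, we take these. Otherwise, every component of $G_U$ contains a common neighbour of $i$ and $j$. Let $x'$ be one of them. Let $y'$ be a neighbour of $x'$ in $U$ if there is one, and otherwise a common neighbour of $i$ and $j$ in another component.

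The edges $ci$ and $cj$ are lighter than $\nu$, and $cx'y'$ induces at most one edge. Thus $A=cix'y'$ and $B=cjx'y'$ contradict (F).

**Case 2: $c\in\{i,j\}$.** By symmetry, assume $c=j$. Then $F'$ is a block of $\mathcal P(Z)$, and $i\in F'$. By (E), $\{b\}$ is a block of $\mathcal P(Z)$, so $b\notin F'$. Hence $b\in F$ and $b\ne i$. By (7), the neighbours of $c$ in $W$ are exactly $b$ and $i$. As in Case 1, $F$ is the component of $G_{Z-i}$ containing $b$. In particular, $\sigma(F)=\nu$.

Call an edge of $G_Z$ *heavy* if its weight exceeds $\nu$. Let $D_1,D_2\subseteq F\cap F'$ be the distinct blocks of $\mathcal P(Z-i)$ containing $x$ and $y$. They are components of the graph of heavy edges on $Z-i$. Since $F'$ is connected by heavy edges, each $D_k$ is joined to $i$ by a heavy edge.

For $k=1,2$, the connectedness of $F$ gives an edge $p_kz_k$ with $p_k\in D_k$ and $z_k\in F\setminus D_k$. Its weight is $\nu$. Let $\gamma_k$ be a path of heavy edges from $i$ to $p_k$ within $D_k+i$. If $z_k\ne b$, the path $b,c,\gamma_k,z_k$ starts with a strict increase and ends with a strict decrease, contrary to (P). Hence $bp_k\in E$.

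The coalition $A_k=V(\gamma_k)+b+c$ is spanned by a cycle through the unique lightest edge $bc$, so $|\mathcal P(A_k)|=1$. By (1) and the convexity of $\hat r$, the coalition $A_1\cap A_2=bci$ has a single block. This forces $bi\in E$, and $w(bi)=\nu$ by (E).

Next, $V(\gamma_k)+b$ has at most two blocks, and $bcip_k$ has one. By (1) again, their intersection $bip_k$ has at most two blocks. Since $w(bi)=w(bp_k)=\nu$, the pair $ip_k$ must be a heavy edge.

Finally, take $A=bip_1p_2$ and $B=bcp_1p_2$. The set $ip_1p_2$ lies in a block of $\mathcal P(A)$, and $bp_1p_2$ lies in a block of $\mathcal P(B)$. The three players of $A\cap B=bp_1p_2$ belong to distinct blocks of $\mathcal P(Z-i)$, so no edge survives in $A\cap B$. This contradicts (F). ∎

## 5 The minimum size of a test family

**Theorem 8.** *The minimum size of a test family for $\tilde{\mathcal P}_{\min}$ on $n$ players is*
$$\tau(n)=\log\log n+\tfrac12\log\log\log n+O(1).$$
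*The same estimate holds for the class of connected graphs with exactly one cycle and edge-weights in $\{1,2,3\}$.*

The lower bound follows from Corollary 5 and Theorem 2. For the upper bound we need two lemmas on orderings of pairs.

Let $Q$ be a finite linearly ordered set, and let $\binom Y2$ denote the set of pairs of $Y\subseteq Q$. A linear order on $\binom Q2$ *selects* a pair $e$ in a set $H$ of pairs if $e$ is the greatest element of $H$. A family of linear orders on $\binom Q2$ is *selecting* if it has the following three properties.

- **(A)** If $|Y|=4$, each pair of $Y$ is selected in $\binom Y2$ by some order.
- **(B)** If $X\subset Y$, $|X|=3$ and $|Y|=5$, some pair of $X$ is selected in $\binom Y2$ by some order.
- **(C)** If $i<x<c<y<j$, some order selects $xy$ in
$$H=\{xy,\ ij,\ ci,\ cj,\ cx,\ cy\}.\tag{8}$$

Let $g(q)$ be the minimum size of a selecting family when $|Q|=q$. By restriction of the orders, $g$ is nondecreasing.

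We use eight *elementary orders* on pairs, which are the canonical edge-orders of a complete graph (see Gerbner et al., 2020). They compare first one end of the pairs and then the other, each in a chosen direction. For example, $(\min\uparrow,\max\downarrow)$ prefers the pair with the larger lower end and, in case of a tie, the pair with the smaller upper end. A suitable elementary order selects

- any prescribed pair among the pairs of a set of at most three elements;
- the two smallest elements, or the two largest, among the pairs of any set;
- any prescribed pair among those joining $L$ to $R$, if $|L|,|R|\le2$ and one of these sets lies entirely below the other.

**Lemma 9.** *We have $\tau(n)\le g(n)+5$.*

*Proof.* Let $N=\{1,\dots,n\}$. For a linear order $\prec$ on $\binom N2$, give its $k$-th smallest pair $e$ the coefficient $m(e)=2^k$, and define the convex game
$$v_\prec=\sum_e m(e)\,u_e .$$
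Each coefficient exceeds the sum of all smaller ones. Let $\mathcal T$ consist of

- the games $v_\prec$ for the orders of a minimum selecting family;
- the games $v_\prec$ for $(\max\uparrow,\min\downarrow)$ and $(\min\downarrow,\max\uparrow)$;
- the games $r$, $\ v^+=\sum_{k=1}^n3^{-k}v_{\{k,\dots,n\}}$ and $v^-=\sum_{k=1}^n3^{k}v_{\{1,\dots,k\}}$.

The number $2v_\prec(X)-v_\prec(X+a+b)$ is the sum of the coefficients of the pairs of $X$, minus the sum over the other pairs of $X+a+b$. It is positive if the greatest pair of $X+a+b$ lies in $X$. So (A) and (B) give the Doubling condition.

For the Five-Player condition, we may assume $x<y$ and $i<j$. Set $\Phi(v)=v(ixy)+v(jxy)-v(cijxy)$. We need a game $v\in\mathcal T$ with $\Phi(v)>0$.

Suppose first that $x<c<y$. We have
$$\Phi(v_\prec)=m(xy)-m(ij)-m(ci)-m(cj)-m(cx)-m(cy),$$
which is positive if $\prec$ selects $xy$ in the set (8). If $j<y$, the order $(\max\uparrow,\min\downarrow)$ does so. If $i>x$, the order $(\min\downarrow,\max\uparrow)$ does so. The remaining case is (C).

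Suppose now that $c<x$, and let $S=\{k,\dots,n\}$. Then $\Phi(v_S)=0$ for $k\le c$, and $\Phi(v_S)=1$ for $k=c+1$. We always have $\Phi(v_S)\ge-2$, because $v_S(cijxy)\le v_S(ixy)+2$. Hence
$$\Phi(v^+)\ge3^{-(c+1)}-2\sum_{k=c+2}^n3^{-k}>0 .$$
Symmetrically, $\Phi(v^-)>0$ if $c>y$. By Theorem 6, $\mathcal T$ is a test family. ∎

The next lemma uses the classical device of comparing words at their first difference, as in Spencer (1972). What matters for us is that its first two terms are combined by a maximum instead of a sum.

**Lemma 10.** *For $q\ge4$ and $h\ge2$, we have*
$$g(q^h)\le\max\{g(q),\,s_3(q^h)\}+128\,s_4(h).$$

*Proof.* Let $|Q|=q$, and order the set $Q^h$ of words lexicographically. The *stem* of a pair of words is their longest common prefix. Its *letter pair* consists of the two letters which follow the stem.

Let $Y\subseteq Q^h$, and let $\theta$ be the stem of a pair of $Y$. We denote by $Y_\theta$ the set of words of $Y$ beginning with $\theta$, and we divide it into *classes* according to the next letter. The set $Y_\theta$ and its classes are intervals of $Y$.

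**Main orders.** Set $t=\max\{g(q),s_3(q^h)\}$. Take a selecting family $\prec_1,\dots,\prec_t$ on $\binom Q2$ and a 3-suitable family $\pi_1,\dots,\pi_t$ on $Q^h$, with repetitions if necessary. The $k$-th main order compares pairs of words by the following successive criteria. It prefers the shorter stem, then the greater letter pair in $\prec_k$, then the greater lower end in $\pi_k$, and finally the greater upper end in $\pi_k$. These orders have two properties.

- **(M1)** Suppose that $Y_\theta=Y$ and that $H\subseteq\binom Y2$ has members with stem $\theta$. The $k$-th main order selects one of these members whose letter pair is greatest in $\prec_k$.
- **(M2)** Suppose that $z\in Y$ and that $Y-z$ has a longer common prefix than $Y$. The $k$-th main order selects $zp$ in $\binom Y2$, where $p$ is the greatest element of $Y-z$ in $\pi_k$.

For (M2), observe that the pairs with shortest stem are those containing $z$. They have the same letter pair, and $z$ is either the lower end of all of them or the upper end of all of them.

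**Auxiliary orders.** An auxiliary order compares successively

1. the lengths of the stems, by an order from a fixed minimum 4-suitable family on $\{0,\dots,h-1\}$;
2. the stems, by the lexicographic order or its reverse;
3. the letter pairs, by an elementary order;
4. the pairs of words, by an elementary order.

We take all $128\,s_4(h)$ combinations. If $|Y|\le5$, the pairs of $Y$ have at most four stems, and at most two of any given length. So the first two criteria can give priority to any one of these stems.

Let $xy\in H\subseteq\binom Y2$ have stem $\theta$, and let $L$ and $R$ be the classes of $x$ and $y$. It follows that some auxiliary order selects $xy$ in $H$ as soon as

- **(i)** an elementary order selects the letter pair of $xy$ among those of the members of $H$ with stem $\theta$, and
- **(ii)** an elementary order selects $xy$ among the members of $H$ joining $L$ to $R$.

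Condition (i) holds if there are at most three classes, and (ii) holds if $|L|,|R|\le2$. We keep this notation and check that the main and auxiliary orders form a selecting family.

**Property (A).** Let $xy\subset Y$ with $|Y|=4$. If there are four classes, we use (M1) and property (A) on $Q$. If there are at most three classes and $|L|,|R|\le2$, we use an auxiliary order. Otherwise, by symmetry, $R=Y-x$. Then (M2) with $z=x$ and the 3-suitability of the orders $\pi_k$ give the result.

**Property (B).** Write $X=xyz$ and $Y=X+a+b$, where $xy$ has a longest stem among the pairs of $X$. No class then contains two words of $X$.

If $Y_\theta=Y-z$, choose $\pi_k$ in which $x$ is above $a$ and $b$. By (M2), the $k$-th main order selects $zx$ or $zy$. We may therefore assume $Y_\theta\ne Y-z$.

- If there are five classes, we use (M1) and property (B) on $Q$.
- If there are four classes and $Y_\theta=Y$, two words of $X$ form singleton classes. Their pair is selected, by (M1) and property (A) on $Q$.
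- If there are four classes and $Y_\theta\ne Y$, all classes are singletons and $X\subset Y_\theta$. So $X$ contains the two smallest or the two largest words of $Y_\theta$. An auxiliary order selects this pair.
- If there are at most three classes and $|L|,|R|\le2$, an auxiliary order selects $xy$.
- In the remaining case we have $R=yab$, up to exchanging $x$ and $y$. As $Y_\theta\ne Y-z$, the classes are $\{x\}$, $\{z\}$ and $R$. An auxiliary order selects $xz$.

**Property (C).** Let $Y=\{i<x<c<y<j\}$, and let $H$ be the set (8). We have $c\in Y_\theta$.

Condition (ii) always holds. If $c\notin R$, the members of $H$ joining $L$ to $R$ are among $xy,cy,cj,ij$, and $(\max\downarrow,\min\downarrow)$ selects $xy$. If $c\in R$, they are among $xy,xc,ic,ij$, and $(\min\uparrow,\max\uparrow)$ selects $xy$. This settles the case of at most three classes.

If there are five classes, we use (M1) and property (C) on $Q$. Assume that there are four classes. If $i\in L$ or $j\in R$, then $Y_\theta=Y$ and $xy$ is the only member of $H$ joining $L$ to $R$. We use (M1) and property (A) on $Q$. The table verifies (i) in the four remaining situations, with the classes numbered $1,2,3,4$ from left to right.

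| Classes | Letter pair of $xy$ | Other letter pairs | Order |
|---|---|---|---|
| $\{i\},\{x\},\{c\},\{y\}$ | $24$ | $13,\ 23,\ 34$ | $(\max\uparrow,\min\downarrow)$ |
| $\{x\},\{c\},\{y\},\{j\}$ | $13$ | $12,\ 23,\ 24$ | $(\min\downarrow,\max\uparrow)$ |
| $\{i\},\{x,c\},\{y\},\{j\}$ | $23$ | $12,\ 14,\ 24$ | $(\min\uparrow,\max\downarrow)$ |
| $\{i\},\{x\},\{c,y\},\{j\}$ | $23$ | $13,\ 14,\ 34$ | $(\max\downarrow,\min\uparrow)$ |

This completes the proof. ∎

*Proof of Theorem 8.* By Lemma 9, it remains to show that $g(n)\le\varphi(n)+O(1)$. By Theorem 2, we can fix an integer $h\ge2$ with $128\,s_4(h)\le\log h$. We can also fix a constant $C$ such that $g(4)\le\varphi(4)+C$ and $s_3(m)\le\varphi(m)+C$ for all $m\ge4$. For $m\ge4$,
$$\varphi(m)+\log h\ \le\ \varphi(m^h)\ \le\ \varphi(m)+\log h+\tfrac12\log(1+\log h).\tag{9}$$

Set $q_0=4$ and $q_{k+1}=q_k^h$. We prove by induction that
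$$g(q_k)\le\varphi(q_k)+C+\log h.\tag{10}$$
This holds for $k=0$. If it holds for $k$, then (9) gives $g(q_k)\le\varphi(q_{k+1})+C$. The number $s_3(q_{k+1})$ satisfies the same bound. Lemma 10 and the choice of $h$ now give (10) for $k+1$.

Choose $k$ with $q_k\le n<q_{k+1}$. Then $q_{k+1}\le n^h$, and (9) and (10) yield
$$g(n)\le g(q_{k+1})\le\varphi(n^h)+C+\log h=\varphi(n)+O(1).\qquad∎$$

We next restrict the test games to those used by Skoda (2017a, 2020).

**Proposition 11.**

1. *A family of unanimity games is a test family if and only if it contains all $\binom n2$ games $u_{xy}$.*
2. *The minimum size of a test family consisting of games $u_S$ and $v_S$ is $\Theta(\log n)$.*

*Proof.* **1.** Sufficiency follows from Lemma 3. Necessity follows from Corollary 5, since $u_S$ satisfies (3) only if $S=xy$.

**2.** These games take the values 0 and 1 on pairs. Fix $x$. By (4), the $n-1$ vectors $(v(xz))_{v\in\mathcal T}$ with $z\ne x$ are distinct. Hence $|\mathcal T|\ge\log(n-1)$.

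Conversely, choose $\lceil160\ln n\rceil$ subsets $S$ of $N$ independently and uniformly. For a given five-element set $Y$ and a pair $xy\subset Y$, the probability that none of them satisfies $S\cap Y=xy$ is at most $(31/32)^{160\ln n}\le n^{-5}$. There are fewer than $n^5$ choices of $Y$ and $xy$, so some outcome provides such a set $S$ for each choice.

If $S\cap Y=xy$, then $v_S$ agrees with $u_{xy}$ on the subsets of $Y$. The games obtained therefore satisfy the Doubling and Five-Player conditions. We add $r=v_N$ and apply Theorem 6. ∎

**Proposition 12.** *The minimum size of a test family for the class of cycle-free weighted graphs on $N$ is three.*

*Proof.* Consider the star with $w(xa)=1$, $w(xb)=2$ and $w(xy)=3$, the other players being isolated. The players $x,b$ are together exactly in the supersets of $abx$, and $b,y$ exactly in the supersets of $abxy$. The players $x,y$ are together exactly in the supersets of $xy$ meeting $ab$. No other pair is ever together.

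So the conflicts are the triples $(W,i,j)$ with $ij=ab$ and $W\supseteq abxy$, and they satisfy
$$\Delta\hat v(W-a,W-b)=v(bxy)-2v(xy).$$
By Lemma 3, a test family contains a game with $v(bxy)<2v(xy)$. As in Corollary 5, this implies $v(xy)>\max(v(bx),v(by))$. The three pairs of a given triple thus require three different games.

For the converse, consider the three orders $(\min\downarrow,\max\downarrow)$, $(\min\downarrow,\max\uparrow)$ and $(\min\uparrow,\max\uparrow)$. Each pair of any triple is selected by one of them. Take the three games $v=r+\varepsilon v_\prec$, where $0<\varepsilon v_\prec(N)<1$.

If inheritance fails on a cycle-free graph, Theorem 1 and Lemma 7 provide $X,a,b$. The vertices $a$ and $b$ are leaves of $G_{X+a+b}$, and we may assume that the edge at $a$ is not heavier than the edge at $b$. Then $\{a\}$ is a block of $\mathcal P(X+a+b)$, so
$$\Delta\hat v(X+a,X+b)\le v(X+b)-2v(X)=2-|X|+\varepsilon\big(v_\prec(X+b)-2v_\prec(X)\big).$$
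If $|X|\ge3$, this is negative for all three games. If $|X|=2$, it is negative for the order which selects $X$ among the pairs of $X+b$. ∎

## 6 Conclusion

The exponentially many unanimity games in the reduction of Skoda (2020) can be replaced by $\log\log n+\frac12\log\log\log n+O(1)$ convex games, and this is optimal up to the additive constant. Up to that constant, one weighted cycle of length four with pendant edges, taken in all its labellings, requires as many test games as the class of all weighted graphs.

Our results count games and do not concern the time needed to check the convexity of a restricted game. The additive constant in the upper bound is large, and we have not tried to optimize it. The difference $\tau(n)-s_3(n-1)$ is nonnegative and bounded, and it would be interesting to know how large it can be. For $\mathcal P_{\min}$ we have proved only the lower bound, and we leave open whether the same estimate holds.
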